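\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\mathbb S}
\newcommand{\bX}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\fit}{\hat\theta}
\newcommand{\og}{\overline g}
\newcommand{\ug}{\underline g}
\newcommand{\om}{\overline m}

\title{A Short Proof of Monotone Comparative Statics\\ with Misspecified Learning, with Three Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

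\begin{abstract}
\noindent We give a short, self-contained proof of a corrected form of the main theorem of \citet{gh25}. The setting is a regular misspecified Markov decision process on compact Euclidean lattices. Transitions are monotone, the agent's problem is supermodular, and the best-fitting model is a unique scalar that increases with the data. Positive shocks then raise the least and greatest equilibrium models. If higher beliefs raise actions, they also raise the least and greatest Berk-Nash equilibria. The proof uses one monotone iteration and the intermediate value theorem. Counterexamples show that the printed statement needs three corrections. Supermodularity has to be imposed on the expected payoff. Shocks have to be restricted, and it suffices that they lower neither the true transition nor the best-fit map. The claim that equilibria fall when higher beliefs lower actions is false, and we replace it by a comparison at fixed primitives.

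\medskip
\noindent\textit{Journal of Economic Literature} Classification Numbers: C61, D83, D90
\end{abstract}

\begin{quote}\small
\textit{The policy is derived while the agent treats the population state as fixed, but that population state must also be an invariant distribution of the dynamics generated by the policy.}\hfill\citet{li26}
\end{quote}

\section{Introduction}

Since \citet{be66}, it has been understood that a Bayesian whose models are all wrong comes to favor those closest to the truth in Kullback-Leibler divergence. When she also acts, the data that she fits depend on the model that she believes. \citet{ep21} (hereafter, EP) describe the steady states of this feedback in a Markov decision process by the \textit{Berk-Nash equilibrium}. This is a stationary distribution of states and actions in which actions are optimal under the model that best fits that same distribution.

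\citet{gh25} asks how such steady states respond to a \textit{positive shock}, a change in primitives that raises optimal actions at every fixed belief. His main result, Theorem 2 of that paper, assumes monotone transitions, complementarities, and a unique scalar best fit with a single-crossing property. It asserts that the least and greatest equilibrium models rise. It further asserts that the least and greatest equilibria (a) rise if higher beliefs raise actions, and (b) fall if higher beliefs lower actions.

His proof works with a correspondence on a space of measures that is not a lattice. It calls on the fixed-point theorem of \citet{sm71}, three theorems of \citet{aj15}, a comparison theorem of \citet{mr94}, and the Kakutani-Fan-Glicksberg theorem. It also imports hemicontinuity results from EP and from \citet{adgk24} (hereafter, ADGK).

We use none of these results. We iterate a single function: move the state forward one period and play the greatest optimal action. Started at the top, the iterates decrease. The function can be discontinuous, but the limit is still a steady state, because stationarity and optimality are two equations that survive weak limits. Refitting the model at each step gives (a) directly. Holding the model fixed gives the assertion about models, after an intermediate value argument that also proves existence. The only fixed-point theorem involved is the contraction principle for the Bellman equation.

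The printed theorem cannot be proved word for word, as we show with three examples (Proposition \ref{prop:false}). First, (b) is false, and so is its reverse. Second, when the payoff depends on the next state, supermodularity of the realized payoff is not enough, so we assume it of the expected payoff. Third, a shock to the true process or to the models can lower the inferred model without changing any action, so we require that the shock lower neither the true transition nor the best-fit map. The last two amendments are automatic when the payoff is additively separable in the next state and the shock is to the payoff or the discount factor. With them, Theorem \ref{thm:main} proves the assertion about models and part (a). In place of (b), it proves that a rise in the model lowers the extremal stationary distributions when primitives are held fixed.

\medskip
\noindent\textbf{Related literature.} The equilibrium concept is due to \citet{ep16} and EP, and ADGK prove existence on infinite spaces without monotonicity. The comparative statics problem and its assumptions are Ghosh's. The plan of freezing a scalar, comparing stationary distributions, and then solving for the scalar is that of \citet{aj15}, whom he follows. \citet{li26} uses the same plan for mean field games. Our Lemma \ref{lem:cross} is a version of the crossing argument of \citet{mr94}.

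Iteration from an extreme point is also a familiar device. See \citet{vi90} and \citet{mr90} for games, \citet{hp92} for Markov chains, \citet{adj13} for mean field games, and \citet{borw22} for correspondences on $\sigma$-complete lattices. Lemmas \ref{lem:policy} and \ref{lem:fit} are the standard arguments of \citet{to98} and \citet{ms94}, included for completeness. Writing optimality as zero expected regret is complementary slackness in the linear programming approach that goes back to \citet{ma60}. Our contribution is Lemma \ref{lem:iterate}, which combines these ideas so that one iteration serves every part of the theorem, together with the counterexamples.

\medskip
\noindent\textbf{Outline.} Section 2 gives the framework and Section 3 introduces the examples. Section 4 states the results, Section 5 solves the examples, and Section 6 concludes. Appendix A records three facts from measure theory. Appendix B proves the theorems.

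\section{General Framework}

The state space $\bS$ and the action space $\bX$ are nonempty compact subsets of Euclidean spaces, and each is a lattice in the componentwise order. The set of models $\Theta\subset\R$ is nonempty and compact. Write $Z=\bS\times\bX$ and $z=(s,x)$. The set $\M$ of probability measures on $Z$ is convex, and it is compact and metrizable in the weak topology. For measures on $Z$ or on $\bS$, we write $m\precsim m'$ if $\int f\,\dd m\le\int f\,\dd m'$ for all bounded increasing Borel functions $f$. Monotonicity is always meant in the weak sense.

\begin{definition}\label{def:regular}
A \textit{regular subjective Markov decision process} (SMDP) consists of a continuous payoff $u(s,x,s')$, a discount factor $\beta\in(0,1)$, a true transition function $Q(\cdot|z)$, and model transition functions $Q_\theta(\cdot|z)$, $\theta\in\Theta$, with the following properties.
\begin{enumerate}[(i),nosep]
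\item $Q(\cdot|z)$ and $Q_\theta(\cdot|z)$ are weakly continuous in $(\theta,z)$. The density $D_\theta(s'|z)\in[0,\infty]$ of $Q(\cdot|z)$ with respect to $Q_\theta(\cdot|z)$ is jointly continuous on the set of $(\theta,s',z)$ with $Q(\cdot|z)\ll Q_\theta(\cdot|z)$.
\item $Q(\cdot|z)\ll Q_\theta(\cdot|z)$ for all $z$ and all $\theta$ in a dense set $\Theta_0\subseteq\Theta$.
\item For some $r>0$ and $C<\infty$, $\int D_\theta(s'|z)^{1+r}Q_\theta(\dd s'|z)\le C$ on $\Theta_0\times Z$.\footnote{This bound follows from the uniform integrability condition that Ghosh takes from ADGK.}
\end{enumerate}
\end{definition}

Like Ghosh, we assume throughout that $Q$ is \textit{monotone}: $z\le z'$ implies $Q(\cdot|z)\precsim Q(\cdot|z')$. For $m\in\M$, let $m_\bS$ be its marginal on states and let $mQ=\int Q(\cdot|z)\,m(\dd z)$ be the law of the next state. The map $m\mapsto mQ$ is continuous and increasing.

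An agent who believes model $\theta$ has expected payoff $\pi_\theta(z)=\int u(z,s')\,Q_\theta(\dd s'|z)$. Her value function solves
\begin{equation}\label{eq:bellman}
V(s,\theta)=\max_{x\in\bX}H(s,x,\theta),\qquad H(z,\theta)=\pi_\theta(z)+\beta\int V(s',\theta)\,Q_\theta(\dd s'|z).
\end{equation}
Let $G(s,\theta)$ be the set of maximizers. The stationary distributions that she can generate form the set
\[
F(\theta)=\{m\in\M:\ m_\bS=mQ,\text{ and }x\in G(s,\theta)\text{ for all }(s,x)\in\operatorname{supp}m\}.
\]
The fit of $\theta$ to data $m$ is measured by the weighted Kullback-Leibler divergence
\[
K(m,\theta)=\int k(z,\theta)\,m(\dd z),\qquad k(z,\theta)=\int\ln D_\theta(s'|z)\,Q(\dd s'|z).
\]
Regularity makes $K$ well defined, finite and continuous (Fact \ref{fact:K}).

\begin{definition}
A distribution $m\in\M$ is a \textit{Berk-Nash equilibrium} if $m_\bS=mQ$ and there is a belief $\mu$, carried by the minimizers of $K(m,\cdot)$, such that $x$ is optimal at $s$ under the transition function $\int Q_\theta\,\mu(\dd\theta)$ for all $(s,x)\in\operatorname{supp}m$.
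\end{definition}

We shall assume that the minimizer is unique, and denote it by $\fit(m)$. The belief is then a point mass, so
\[
m\text{ is an equilibrium}\iff m\in F(\fit(m)).
\]
In that case we call $\fit(m)$ an \textit{equilibrium model}.

\section{Motivating Examples}

Three variants of one problem explain the form that the theorem takes. Let $\bS=\{0,1\}^2$, $\bX=[0,1]^2$ and $\Theta=[\frac14,\frac34]$. Write $B(a,b)$ for the law of two independent Bernoulli variables with means $a$ and $b$. For $p\in[\frac13,\frac23]$ and any $\beta$, set
\[
Q(\cdot|s,x)=B(x_1,x_2),\qquad u(s,x,s')=s_1'-(x_1-p)^2-(x_2+s_1'-1)^2 .
\]
The agent works on two tasks, and her efforts are the true success probabilities. She has a target $p$ for the first effort, and she wants to work on the second task to the extent that the first will fail. In each variant she wrongly believes that effort has no effect on success.

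\begin{example}[Optimism that discourages effort]
Let $Q_\theta(\cdot|s,x)=B(\theta,\frac12)$. A higher target makes her more optimistic about the first task, and she cuts back on the second.
\end{example}

\begin{example}[Belief in persistence]
Let $Q_\theta(\cdot|s,x)=B(\frac{1+s_1}{3},\theta)$. The current state does not enter her payoff, but a success today leads her to expect another, and so lowers her second effort.
\end{example}

\begin{example}[Shocks that affect only inference]
Let $Q_\theta(\cdot|s,x)=B(\frac12,\theta)$ and fix $p$. Then either replace $Q$ by $B(x_1,\frac45x_2)$ or replace $Q_\theta$ by $B(\frac12,\theta+\frac1{10})$.
\end{example}

\section{Main Results}

The assumptions are numbered as in \citet{gh25}. The first two concern the agent's decision problem.

\begin{assumption}
For each $\theta$, $\pi_\theta(s,x)$ is increasing in $s$ and supermodular in $(s,x)$.
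\end{assumption}

\begin{assumption}
For each $\theta$ and each bounded increasing Borel function $f$, the integral $\int f(s')\,Q_\theta(\dd s'|s,x)$ is increasing and supermodular in $(s,x)$.
\end{assumption}

Ghosh's Assumption 1 asks instead that $u$ be supermodular in $(s,x)$ and increasing in $s$ and $s'$. Given Assumption 2, his version implies ours when $u(s,x,s')=a(s,x)+b(s')$, which is the form of the payoffs in his examples. In general it does not, as Example 2 shows. The remaining assumptions concern inference.

\begin{assumption}
For each $m\in\M$, $K(m,\cdot)$ has a unique minimizer $\fit(m)$.
\end{assumption}

\begin{assumption}
If $\theta<\theta'$, $m\precsim m'$ and $K(m,\theta')<K(m,\theta)$, then $K(m',\theta')<K(m',\theta)$.\footnote{The printed assumption lists this implication together with a second one, in which ``$\ge$'' replaces ``$<$'' in both comparisons of $K$. We do not need the second.}
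\end{assumption}

We begin with Ghosh's existence theorem, which our argument yields along the way.

\begin{theorem}\label{thm:exist}
In a regular SMDP with monotone $Q$ that satisfies Assumptions 1--3, the set of Berk-Nash equilibria is nonempty and compact. There are a least and a greatest equilibrium model.
\end{theorem}

Now consider two specifications $p_1,p_2$ of the primitives, and mark their objects with superscripts.\footnote{A change in the set of models is included. Take $\Theta$ to be the union of the two sets, and minimize $K^i$ over the set in force at $p_i$. The proofs use only that $\fit^i:\M\to\Theta$ is continuous and increasing.} For $A,A'\subseteq\bX$, write $A\sqsubseteq A'$ if $x\wedge y\in A$ and $x\vee y\in A'$ for all $x\in A$ and $y\in A'$. This is the strong set order.

\begin{definition}
The change from $p_1$ to $p_2$ is a \textit{positive shock} if $G^1(s,\theta)\sqsubseteq G^2(s,\theta)$ for all $(s,\theta)$. \textit{Changes in beliefs are positive shocks} if $G^i(s,\theta)\sqsubseteq G^i(s,\theta')$ for all $i$, $s$ and $\theta\le\theta'$. They are \textit{negative shocks} if instead $G^i(s,\theta')\sqsubseteq G^i(s,\theta)$.
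\end{definition}

Ghosh imposes these comparisons for all beliefs. We need them only for point masses. Because they concern optimal actions alone, we also require
\begin{equation}\label{eq:C}
Q^1(\cdot|z)\precsim Q^2(\cdot|z)\ \text{ for all }z,\qquad \fit^1(m)\le\fit^2(m)\ \text{ for all }m.\tag{C}
\end{equation}
Every shock to $u$ or $\beta$ satisfies \eqref{eq:C} with equality.

\begin{theorem}\label{thm:main}
Let $p_1$ and $p_2$ be regular SMDPs with monotone true transitions that satisfy Assumptions 1--4. If the change from $p_1$ to $p_2$ is a positive shock satisfying \eqref{eq:C}, then the least and the greatest equilibrium models increase. Moreover:
\begin{enumerate}[nosep]
\item[\textup{(a)}] If changes in beliefs are positive shocks, then each $p_i$ has a least and a greatest Berk-Nash equilibrium in the order $\precsim$, and both increase from $p_1$ to $p_2$.
\item[\textup{(b$'$)}] If changes in beliefs are negative shocks, then for each fixed $i$ the set $F^i(\theta)$ has a least and a greatest element, and both decrease in $\theta$.
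\end{enumerate}
\end{theorem}

\noindent\textbf{Short proof sketch.} Take an equilibrium $m$ at $p_1$, with model $\theta$. One step of the iteration at $p_2$ moves $m$ up. The iterates started at the top therefore stay above $m$, and so does their limit. If the model is refitted at each step, the limit is the greatest equilibrium at $p_2$, which is (a). If the model is held at $\theta$, the limit is an element of $F^2(\theta)$ whose best fit is at least $\theta$. At the largest possible best fit the opposite inequality holds. Somewhere in between, the model believed and the model fitted agree.

\begin{remark}
The printed part (b) says that, under the hypothesis of (b$'$), the extremal equilibria fall from $p_1$ to $p_2$. Since $\fit$ is increasing, this contradicts the first assertion whenever a shock to $u$ or $\beta$ strictly raises an extremal model. Ghosh's argument for (b) treats the induced change in beliefs as a shock of its own. Part (b$'$) describes that indirect effect, but the direct effect of the shock works against it.
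\end{remark}

\section{Analysis of Examples}

\begin{proposition}\label{prop:false}
\leavevmode
\begin{enumerate}[\upshape(i),nosep]
\item Under the hypotheses of Theorem \ref{thm:main}\textup{(b$'$)}, the equilibria at $p_1$ and $p_2$ can be unique and incomparable.
\item With Ghosh's version of Assumption 1 in place of ours, the first assertion of Theorem \ref{thm:main} and part \textup{(a)} can both fail.
\item Without \eqref{eq:C}, the first assertion and part \textup{(a)} can both fail.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check what the examples share. All models have full support, so the densities are bounded and continuous and the SMDPs are regular. The true transitions are monotone. The payoff is independent of $s$ and additively separable in $x_1,x_2$. It does not involve $s_2'$, and it rises by $2-2x_2\ge0$ when $s_1'$ goes from $0$ to $1$. Thus Ghosh's Assumption 1 holds. Each $Q_\theta(\cdot|s,x)$ depends at most on $s_1$ and increases with it, which gives Assumption 2.

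In each case
\[
K(m,\theta)=c(m)-y(m)\ln b(\theta)-(1-y(m))\ln(1-b(\theta)),
\]
where $b(\theta)$ is $\theta$ or $\theta+\frac1{10}$, and $y(m)$ is the mean under $m$ of $x_1$, $x_2$ or $\frac45x_2$. This is strictly convex in $\theta$, and it is minimized where $b(\theta)=y(m)$ whenever that is feasible. For $\theta<\theta'$, the difference $K(m,\theta')-K(m,\theta)$ decreases with $y(m)$. So Assumptions 3 and 4 hold.

If the agent gives probability $a$ to $s_1'=1$, her expected payoff is
\[
a^2-(x_1-p)^2-(x_2+a-1)^2 .
\]
Under any belief her continuation value is independent of $x$, so her unique optimal action is $(p,1-a)$. A rise in $p$ is therefore a positive shock, and it satisfies \eqref{eq:C}. Our Assumption 1 holds when $a$ does not depend on $s$, as in Examples 1 and 3.

\smallskip
\noindent\textbf{Example 1 (contd.).} Under belief $\mu$ the action is $(p,1-\int\theta\,\dd\mu)$, so changes in beliefs are negative shocks. Since $x_1=p$, the equilibrium model is $p$. The unique equilibrium has action $(p,1-p)$ and state law $B(p,1-p)$. A rise in $p$ strictly raises one effort and strictly lowers the other. This proves (i).

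\smallskip
\noindent\textbf{Example 2 (contd.).} The action is $(p,\frac{2-s_1}{3})$ under every belief, so changes in beliefs are positive shocks. Stationarity forces $s_1$ to have mean $p$. The equilibrium is unique, with state law $B(p,\frac{2-p}{3})$. Its model and its mean second effort both equal $\frac{2-p}{3}$, which strictly falls with $p$. This proves (ii).

\smallskip
\noindent\textbf{Example 3 (contd.).} The action is $(p,\frac12)$ under every belief, before and after either change. Hence both changes are positive shocks, as are changes in beliefs. Each of the two lowers the unique equilibrium model from $\frac12$ to $\frac25$. The first also lowers the mean of $s_2$ from $\frac12$ to $\frac25$. This proves (iii).
\end{proof}

The failure of the printed theorem does not depend on how Assumption 4 is read. With $\Theta=\{\frac12\}$ that assumption is vacuous. The same calculations then refute (b) in Example 1, and (a) in Examples 2 and 3.

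\section{Concluding Remarks and Extensions}

Distributions over states and actions need not form a lattice, but the proof asks only that they have a top and a bottom and that monotone sequences converge. We close with three consequences.

\medskip
\noindent\textbf{Other sources of monotonicity.} Assumptions 1 and 2 enter only through Lemma \ref{lem:policy}. They can be replaced by any conditions under which least and greatest optimal actions exist and increase with the state.

\medskip
\noindent\textbf{Multi-dimensional parameter spaces.} The proof of (a) does not use Lemma \ref{lem:cross}. It therefore applies to compact $\Theta\subset\R^d$, provided that the unique best fit is increasing in $m$.

\medskip
\noindent\textbf{Computation.} Under the hypotheses of (a), the proof constructs the extremal equilibria as weak limits of explicit monotone sequences.

\appendix

\section{Mathematical Preliminaries}

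The following facts contain no comparative statics. The third verifies a continuity property that the original proof also needs, when it applies the maximum theorem to $K$.

\begin{fact}\label{fact:int}
Let $Y,W$ be compact metric spaces, let $h:Y\times W\to\R$ be continuous, and let $P_y$ be probability measures on $W$ that are weakly continuous in $y$. Then $\int h(y,w)\,P_y(\dd w)$ is continuous in $y$.
\end{fact}

\begin{proof}
If $y_n\to y$, then $h(y_n,\cdot)\to h(y,\cdot)$ uniformly and $P_{y_n}\to P_y$ weakly.
\end{proof}

\begin{fact}[cf.\ \citealp{kko77}]\label{fact:limit}
A decreasing sequence $(m_n)$ in $\M$ has a weak limit $\om$. If $m\precsim m_n$ for all $n$, then $m\precsim\om$. The same holds with the order reversed.
\end{fact}

\begin{proof}
Translate $Z$ into the positive orthant. Monomials are then increasing, so their integrals converge. Since polynomials are dense in $C(Z)$ and $\M$ is compact, $(m_n)$ converges. For a closed upper set $U$, the portmanteau theorem gives $m(U)\le\limsup m_n(U)\le\om(U)$. This extends to Borel upper sets by inner regularity, because the upper set generated by a compact set is closed. Integrating over level sets gives $m\precsim\om$. For the reversed order, replace $Z$ by $-Z$.
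\end{proof}

\begin{fact}\label{fact:K}
In a regular SMDP, $K$ is finite and continuous on $\M\times\Theta$.
\end{fact}

\begin{proof}
Let $q=1+1/r$. For $\theta\in\Theta_0$ and continuous $f\ge0$, H\"older's inequality gives
\[
\int f\,\dd Q(\cdot|z)\le C^{1/(1+r)}\Bigl(\int f^q\,\dd Q_\theta(\cdot|z)\Bigr)^{1/q}.
\]
By continuity this holds for every $\theta\in\Theta$. Letting $f$ decrease to the indicator of a closed set, and using inner regularity, we get $Q(\cdot|z)\ll Q_\theta(\cdot|z)$ for all $(\theta,z)$. So $D$ is continuous everywhere. By Fact \ref{fact:int}, the bound $\int\min(D_\theta,N)^{1+r}\,\dd Q_\theta\le C$ extends from $\Theta_0$ to $\Theta$. Letting $N\to\infty$ extends Definition \ref{def:regular}(iii) as well.

With $\varphi(t)=t\ln t$, we have $k=\int\varphi(D_\theta)\,\dd Q_\theta$. The functions $k_N=\int\varphi(\min(D_\theta,N))\,\dd Q_\theta$ are continuous by Fact \ref{fact:int}. For $N\ge1$ they satisfy $0\le k-k_N\le C\sup_{t\ge N}t^{-r}\ln t$, which tends to $0$. Hence $k$ is continuous, and so is $K$ by Fact \ref{fact:int}.
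\end{proof}

\section{Proofs}

\noindent(i) \textbf{Auxiliary Lemmas}

\smallskip
\noindent Fix a regular SMDP with monotone $Q$ that satisfies Assumptions 1--3. Define the \textit{regret} $R(s,x,\theta)=V(s,\theta)-H(s,x,\theta)$. It is nonnegative, and it vanishes exactly when $x\in G(s,\theta)$.

\begin{lemma}\label{lem:policy}
The regret is continuous. The set $G(s,\theta)$ has a greatest element $\og(s,\theta)$ and a least element $\ug(s,\theta)$, and both are increasing and Borel in $s$.
\end{lemma}

\begin{proof}
By Fact \ref{fact:int}, the Bellman operator of \eqref{eq:bellman} maps $C(\bS\times\Theta)$ to itself. It is a contraction, and by Assumptions 1 and 2 it preserves the closed set of functions that increase in $s$. So $V$ is continuous and increasing in $s$. Hence $R$ is continuous and, by the same assumptions, $H$ is supermodular in $(s,x)$.

Suppress $\theta$. For $s\le t$, $x\in G(s)$ and $y\in G(t)$,
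\[
H(s,x\wedge y)+H(t,x\vee y)\ge H(s,x)+H(t,y)=V(s)+V(t),
\]
so $x\wedge y\in G(s)$ and $x\vee y\in G(t)$. Let $\og(t)$ maximize the sum of coordinates on the compact set $G(t)$. Then $x\vee\og(t)\in G(t)$ forces $x\le\og(t)$. Taking $s=t$ shows that $\og(t)$ is greatest, and taking $x=\og(s)$ shows that $\og$ is increasing. Each set $\{s:\og_j(s)\ge c\}$ is the projection of the compact set $\{(s,x):R(s,x)=0,\ x_j\ge c\}$, so $\og$ is Borel. The argument for $\ug$ is symmetric.
\end{proof}

A continuous nonnegative function vanishes on the support of $m$ exactly when its integral is zero. Therefore
\begin{equation}\label{eq:linear}
m\in F(\theta)\iff m_\bS=mQ\ \text{ and }\int R(z,\theta)\,m(\dd z)=0 .
\end{equation}
Both equations are linear in $m$ and continuous in $(\theta,m)$. So $F$ has convex values and a compact graph.

\begin{lemma}\label{lem:fit}
The map $\fit$ is continuous. Under Assumption 4 it is increasing.
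\end{lemma}

\begin{proof}
If $m_n\to m$, then by Fact \ref{fact:K} every limit point of $\fit(m_n)$ minimizes $K(m,\cdot)$, and so equals $\fit(m)$. Next suppose that $m\precsim m'$ but $\theta=\fit(m')<\fit(m)=\theta'$. Uniqueness gives $K(m,\theta')<K(m,\theta)$. Assumption 4 then gives $K(m',\theta')<K(m',\theta)$, which contradicts the choice of $\theta$.
\end{proof}

The next lemma is the main step. It lets the agent choose her model by a rule $\tau$, which will be either a constant or $\fit$.

\begin{lemma}\label{lem:iterate}
Let $\tau:\M\to\Theta$ be continuous, with $\og(s,\tau(m))$ increasing in $m$ for each $s$. Then there is $\om\in F(\tau(\om))$ such that $m\precsim\om$ for every $m\in\M$ satisfying
\begin{equation}\label{eq:sub}
m_\bS\precsim mQ\qquad\text{and}\qquad x\le\og(s,\tau(m))\quad m\text{-almost surely}.
\end{equation}
In particular, taking $\tau$ constant, each $F(\theta)$ is nonempty and has a greatest element.
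\end{lemma}

\begin{proof}
Let $Tm$ be the law of $\bigl(s,\og(s,\tau(m))\bigr)$ when $s$ has law $mQ$. The map $T$ is increasing, because $mQ$ increases with $m$ and $\og(s,\tau(m))$ increases with both $s$ and $m$.

The compact lattice $Z$ has a greatest element, namely the maximizer of the sum of coordinates. Let $m_0$ be the point mass there, and let $m_{n+1}=Tm_n$. Since $m_1\precsim m_0$, the sequence decreases, and by Fact \ref{fact:limit} it has a limit $\om$. By construction,
\[
(m_{n+1})_\bS=m_nQ,\qquad\int R(z,\tau(m_n))\,m_{n+1}(\dd z)=0 .
\]
Letting $n\to\infty$ and using Fact \ref{fact:int} and \eqref{eq:linear}, we obtain $\om\in F(\tau(\om))$.

If $m$ satisfies \eqref{eq:sub}, then for every bounded increasing Borel function $f$,
\[
\int f\,\dd m\le\int f\bigl(s,\og(s,\tau(m))\bigr)\,m_\bS(\dd s)\le\int f\,\dd(Tm).
\]
So $m\precsim m_n$ implies $m\precsim Tm\precsim m_{n+1}$. As $m\precsim m_0$, induction and Fact \ref{fact:limit} give $m\precsim\om$.
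\end{proof}

\begin{lemma}\label{lem:cross}
If $\fit(m)\ge\theta_0$ for some $m\in F(\theta_0)$, then some equilibrium model is at least $\theta_0$.
\end{lemma}

\begin{proof}
Since $\M$ is compact and convex, $\fit(\M)$ is an interval $[a,b]\subseteq\Theta$, and $\theta_0\le b$. Put $c=\max\{a,\theta_0\}$ and
\[
J_\pm=\{\theta\in[c,b]:\ \pm(\fit(m)-\theta)\ge0\text{ for some }m\in F(\theta)\}.
\]
These two sets are closed because $F$ has a compact graph. They cover $[c,b]$ because $F$ has nonempty values. Also $c\in J_+$ and $b\in J_-$. As $[c,b]$ is connected, some $\theta$ lies in both. On the convex set $F(\theta)$, the continuous function $\fit$ takes a value at least $\theta$ and a value at most $\theta$. Hence $\fit(m)=\theta$ for some $m\in F(\theta)$, and this $m$ is an equilibrium.
\end{proof}

\noindent(ii) \textbf{Proofs for Theorems 1 and 2}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
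Lemma \ref{lem:cross} with $\theta_0=\min\Theta$ gives an equilibrium. The set $\{m:m\in F(\fit(m))\}$ is closed in $\M$, hence compact, and so is its image under $\fit$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that if $A\sqsubseteq A'$ and $A'$ has a greatest element, then that element bounds $A$ from above. Let $m$ be any equilibrium at $p_1$, and let $\theta=\fit^1(m)$. By \eqref{eq:C} and the definition of a positive shock,
\begin{equation}\label{eq:old}
m_\bS=mQ^1\precsim mQ^2,\qquad x\le\og^2(s,\theta)\quad m\text{-almost surely},\qquad\theta\le\fit^2(m).
\end{equation}

\textit{Models.} Apply Lemma \ref{lem:iterate} at $p_2$ with $\tau\equiv\theta$. By \eqref{eq:old}, it gives $\om\in F^2(\theta)$ with $m\precsim\om$. Then $\fit^2(\om)\ge\fit^2(m)\ge\theta$. By Lemma \ref{lem:cross}, $p_2$ has an equilibrium model that is at least $\theta$. So the greatest equilibrium model increases.

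\textit{Part} (a). Now $\og^i$ increases with the model, so by Lemma \ref{lem:fit} we may apply Lemma \ref{lem:iterate} at $p_i$ with $\tau=\fit^i$. The resulting $\om^i$ is an equilibrium. It is the greatest one, since every equilibrium at $p_i$ satisfies \eqref{eq:sub}. By \eqref{eq:old}, $x\le\og^2(s,\fit^2(m))$ almost surely, so $m$ satisfies \eqref{eq:sub} at $p_2$ as well. Taking $m=\om^1$ gives $\om^1\precsim\om^2$.

\textit{Part} (b$'$). Let $\theta'\le\theta''$. Since $\og^i(s,\theta'')\le\og^i(s,\theta')$, every element of $F^i(\theta'')$ satisfies \eqref{eq:sub} with $\tau\equiv\theta'$. It therefore lies below the greatest element of $F^i(\theta')$.

\textit{Least elements.} Reverse the orders on $\bS$, $\bX$ and $\Theta$, and exchange $p_1$ and $p_2$. This exchanges $\og$ and $\ug$. It preserves the conclusions of Lemmas \ref{lem:policy} and \ref{lem:fit}, the monotonicity of $Q$, condition \eqref{eq:C}, and the hypotheses on shocks. Lemmas \ref{lem:iterate} and \ref{lem:cross} and the three steps above use no other monotonicity assumptions, so they give the statements about least elements.
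\end{proof}

\end{document}
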